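# Budget-Optimal Crowdsourcing When No Worker Lies

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger, Oh and Shah label binary tasks with an anonymous crowd of collective quality $q$ by assigning the tasks along a random $(\ell,r)$-regular graph and passing linear messages. Their algorithm has a phase transition at $\lambda=(\ell-1)(r-1)q^2=1$. It is belief propagation for a crowd in which half of the workers always lie. We ask what changes if no worker is worse than a coin toss and nothing else is known about the crowd.

First, for weak crowds and batch sizes $1\ll r\ll 1/q$, honesty is worth exactly a factor $e$ in the budget. The minimax error of local inference is an explicit function $\mathcal E(\lambda)$ over all crowds, and $\mathcal E(e\lambda)$ over honest ones. In particular, the transition moves to $\lambda=1/e$. One algorithm, which weights each worker exponentially in her agreement score, achieves this for all honest crowds at once. At high accuracy the same factor $e$ holds over all estimators and all non-adaptive assignments.

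Second, an honest crowd needs no designed assignment. On *every* $(\ell,r)$-regular graph, for any number of tasks, a polynomial-time algorithm has error at most $Ce^{-c\min\{\ell q,\ell rq^2\}}$. This is optimal up to the universal constants, and it is false if workers may lie.

## 1 Introduction

**Background.** A taskmaster who buys labels from anonymous workers must decide who answers what, and how to combine the answers. Karger, Oh and Shah [KOS14] use a random regular graph for the first decision and a non-backtracking power iteration for the second.

Their algorithm learns as much from a worker who is always wrong as from one who is always right. Indeed, they show that it is belief propagation for the Haldane prior, under which these two workers are equally likely. Yet the crowds in their lower bounds and simulations contain no liars. Those workers may be careless or may answer at random, but none is systematically wrong. It is natural to ask how much of the budget, and how much of the design, pays for protection against liars.

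**Setup.** There are $m$ tasks with labels $t_i\in\{\pm1\}$. An assignment is a bipartite graph between tasks and workers, with edge set $E$, fixed in advance. We write $\partial i$ and $\partial j$ for neighborhoods. Worker $j$ is correct with probability $p_j$, and we call $\theta_j=2p_j-1$ her *skill*. The skills are i.i.d. from a distribution $F$, the *crowd*. Given the skills, the answers $A_{ij}\in\{\pm1\}$ are independent with means $\theta_jt_i$. The *error* of an estimator is $\frac1m\sum_i\mathbb P(\hat t_i\ne t_i)$.

Let $\mu=\mathbb E\theta$ and $q=\mathbb E\theta^2>0$. We compare two classes:
$$\mathcal G_q=\{F:\ \mathbb E\theta^2=q,\ \mu>0\},\qquad \mathcal H_q=\{F:\ \mathbb E\theta^2=q,\ \theta\ge0\text{ a.s.}\}.$$
The first is the class of [KOS14]. We call crowds in the second *honest*. They satisfy $\mu\ge q$.

A *random assignment* is drawn from the configuration model with task degree $\ell$ and worker degree $r$. Put $\hat\ell=\ell-1$ and $\hat r=r-1$. Our sharp results concern a *weak-crowd limit*, which is a sequence of triples $(q,\ell,r)$ with
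$$q\to0,\qquad r\to\infty,\qquad \hat\ell\hat rq^2\to\lambda\in(0,\infty),\qquad \hat rq\to\beta\in[0,\infty).$$
"Eventually" means for all late enough terms of this sequence. For random assignments we let $m\to\infty$ first, with the triple fixed.

An estimator is *local* if each $\hat t_i$ uses only the answers within some distance $2k$ of $i$. The radius may depend on everything except $m$.

**Possible deviations from our model.** On real platforms the assignment is seldom random or regular, and often a whole group of workers receives the same batch. Theorem 2.2 covers such assignments, provided that they are independent of the skills. We do not treat adaptive assignments or tasks of unequal difficulty. Our algorithms are given $q$, but not $F$.

**Prior work.** The model is a special case of that of Dawid and Skene [DS79]. By [KOS14, Corollary 2.4], a budget of $(24+8/(\hat rq))\,q^{-1}\log(2/\varepsilon)$ answers per task gives error $\varepsilon$ on a very large random assignment. The lower bound there matches only when $r\gtrsim1/q$.

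Belief propagation for a *known* crowd was proposed in [LPI12] and proved optimal for large enough $\ell$ in [OOSY16]. Its dense limit was analyzed in [SZ18]. Sharp exponents for complete assignments are given in [GLZ16]. The guarantees for general assignments in [DDKR13, MOSS17] depend on spectral properties of the graph or on large overlaps between workers.

Two results on Gaussian matrices are closest to our first theorem. Montanari and Richard [MR14] show that a non-negativity constraint in principal component analysis lowers the worst-case threshold. In our normalization it falls from $1$ to $1/2$. Deshpande and Montanari [DM15] and Hajek, Wu and Xu [HWX15] reach $1/e$ for a hidden clique or submatrix. They approximate exponential likelihood ratios that are tuned, step by step, to a known two-valued signal. The constant $1/e$ and the use of exponentials come from these works. Here we show that one fixed exponential serves every non-negative distribution and gives the entire minimax error curve.

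Our second algorithm uses Grothendieck's inequality as in [GV16] and the rounding of [GW95]. Solving a semidefinite program repeatedly on the unresolved part of an instance is in the spirit of [MMV12].

**Contributions.** For short batches we determine the minimax error with and without liars, and the two curves differ by a factor $e$ in the budget. At $\lambda=1$ no estimator beats a coin toss on the worst crowd, while every honest crowd allows error $\mathcal E(e)\approx0.07$.

We also show that every regular assignment is budget-optimal for honest crowds, up to a universal constant and in polynomial time. This needs no expansion, connectivity or girth, and no lower bound on $m$.

## 2 Main result

### 2.1 Algorithms

**Inference on a random assignment.** For parameters $\kappa,K>0$, let
$$g(x)=\tanh(\kappa x),\qquad f(y)=\min\Big\{e^y,\ K(1+y_+),\ \sqrt{\hat\ell}/K\Big\}.$$
The two caps keep a few excellent workers from dominating. To *normalize* a family of messages is to divide it by its root mean square over all edges.

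> **Exponential Algorithm**
>
> 1. Set all $W_{j\to i}=1$.
> 2. Repeat $k$ times:
>    - $x_{i\to j}=\hat\ell^{-1/2}\sum_{j'\in\partial i\setminus j}A_{ij'}W_{j'\to i}$, and $X$ is $g(x)$ normalized;
>    - $y_{j\to i}=\hat r^{-1/2}\sum_{i'\in\partial j\setminus i}A_{i'j}X_{i'\to j}$, and $W$ is $f(y)$ normalized.
> 3. Let $x_i$ be the message on the first edge of task $i$. Output $\operatorname{sign}(x_i)$.

Each iteration takes $O(m\ell)$ operations. The *randomized output* instead sets $\hat t_i=1$ with probability $(1+g(x_i))/2$.

**Inference on an arbitrary assignment.** Suppose that the graph is simple, all task degrees are at least $\ell\ge2$, and all worker degrees are at least $r\ge2$.

Split the vertices into copies, dividing their edges among the copies, so that the degrees lie in $[\ell,2\ell]$ and $[r,2r]$. Each task will report the estimate of one of its copies. Using Euler tours, orient the edges so that in-degree and out-degree differ by at most one at each vertex. Let $J_i$ and $I_j$ be the in-neighborhoods of task $i$ and worker $j$. Then $|J_i|\ge\ell/3$ and $|I_j|\ge r/3$.

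For $i\ne i'$ and a sign vector $u$, define
$$Q_{ii'}=\frac1{\ell rq}\sum_{j\in\partial i\cap\partial i'}A_{ij}A_{i'j},\qquad 
h_i(u)=\frac1{\ell rq}\sum_{j\in J_i}A_{ij}\Big|\sum_{i'\in I_j}A_{i'j}u_{i'}\Big|,$$
and put $Q_{ii}=0$. Let $L=\min\{\ell q,\ell rq^2\}$ and $\eta=10^{-5}$.

> **Peeling Algorithm**
>
> 1. Set $\tau_i=0$ (undecided) for all tasks.
> 2. Repeat $\lceil L\rceil$ times:
>    - Maximize $\sum_{i,i'}Q_{ii'}\langle v_i,v_{i'}\rangle$ over unit vectors $v_0,v_1,\dots$ with $v_i=\tau_iv_0$ whenever $\tau_i\neq0$. An additive error of $\eta^2$ per undecided task is allowed.
>    - Draw a standard Gaussian vector $\gamma$ and set $u_i=\operatorname{sign}(\langle\gamma,v_i\rangle\langle\gamma,v_0\rangle)$.
>    - For every $i$, reset $\tau_i=\operatorname{sign}h_i(u)$ if $|h_i(u)|\ge1/24$, and $\tau_i=0$ otherwise.
> 3. Output $\tau$, replacing zeros arbitrarily.

### 2.2 Performance guarantee

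#### 2.2.1 Bound on the error for random assignments

Let $N$ be standard normal, with distribution function $\Phi$, and put
$$\phi(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma N)=\mathbb E\tanh^2(\gamma+\sqrt\gamma N).$$
This function is increasing and strictly concave, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi<1$ [DAM17]. Let $s(\Lambda)$ be the largest solution of $s=\phi(\Lambda s)$, and define
$$\mathcal E(\Lambda)=\Phi\big(-\sqrt{\Lambda s(\Lambda)}\big).$$
Thus $\mathcal E(\Lambda)<1/2$ exactly when $\Lambda>1$.

**Theorem 2.1.** *Fix a weak-crowd limit and $\epsilon>0$. In each case below there are parameters, depending only on $\lambda$ and $\epsilon$, for which the Exponential Algorithm eventually has the stated error on a random assignment, for all labels.*

*(a) If $\beta=0$, then $O(\log(1/q))$ iterations give error at most $\mathcal E(e\lambda)+\epsilon$ for every $F\in\mathcal H_q$.*

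*(b) If $\lambda>1/e$, then for any $\beta$ the randomized output has error at most $1/2-c$ after $O(\log(1/q))$ iterations, for every $F\in\mathcal H_q$. Here $c>0$ does not depend on $q$ or $F$.*

*(c) If $\beta=0$ and $f$ is replaced by $f(y)=y$, then $O(\log(1/\mu))$ iterations give error at most $\mathcal E(\lambda)+\epsilon$ for every $F\in\mathcal G_q$.*

#### 2.2.2 Bound on the error for arbitrary assignments

The next theorem involves no limits.

**Theorem 2.2.** *There are universal constants $C,c>0$ with the following property. Take any simple assignment with task degrees at least $\ell\ge2$ and worker degrees at least $r\ge2$, any labels, and any $F\in\mathcal H_q$. The Peeling Algorithm runs in polynomial time, and its expected number of mistakes is at most*
$$C\,\frac{|E|}{\ell}\,\exp\big(-c\min\{\ell q,\ \ell rq^2\}\big).$$
*In particular, its error is at most $Ce^{-cL}$ on every simple $(\ell,r)$-regular graph.*

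### 2.3 Fundamental limit for random assignments

In all lower bounds the labels are independent and uniform, and the estimator may know $F$. The bounds therefore also hold for worst-case labels.

**Theorem 2.3.** *Fix a weak-crowd limit and $\epsilon>0$. Eventually the following hold on a random assignment.*

*(a) If $\beta=0$, there is an $F\in\mathcal H_q$ for which every local estimator has error at least $\mathcal E(e\lambda)-\epsilon$. If also $\lambda\ge3$, this holds for every estimator.*

*(b) If $\lambda<1/e$, there is an $F\in\mathcal H_q$ for which every local estimator has error at least $1/2-\epsilon$.*

*(c) There is an $F\in\mathcal G_q$ for which every estimator has error at least $\mathcal E(\lambda)-\epsilon$.*

The Exponential Algorithm becomes local, with the same guarantees, when its normalizers are replaced by their limits. Theorems 2.1 and 2.3 therefore match part by part.

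### 2.4 Fundamental limit for arbitrary assignments

**Theorem 2.4.** *Consider simple assignments with at most $\ell$ answers per task on average and at most $r\ge2$ tasks per worker. The following bounds hold for all such assignments, all $m$ and all estimators.*

*(a) In a weak-crowd limit with $\beta=0$, some $F\in\mathcal H_q$ forces error at least $\Phi(-\sqrt{e\lambda})-o(1)$, and some $F\in\mathcal G_q$ forces error at least $\Phi(-\sqrt\lambda)-o(1)$.*

*(b) For every $q\le1/2$, some $F\in\mathcal H_q$ forces error at least $\frac14e^{-24L}$.*

By part (b) and Theorem 2.2, every regular assignment is within a constant factor of the minimax budget for honest crowds. Since $s(\Lambda)\to1$ as $\Lambda\to\infty$, part (a) and Theorem 2.1 give the sharp constants for short batches.

**Corollary 2.5.** *Take the weak-crowd limit with $\beta=0$, and then let $\varepsilon\to0$. Over all non-adaptive assignments and all estimators, the minimax budget per task for error $\varepsilon$ is*
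$$(2+o(1))\,\frac{\log(1/\varepsilon)}{rq^2}\ \text{ over }\mathcal G_q,\qquad \Big(\frac2e+o(1)\Big)\frac{\log(1/\varepsilon)}{rq^2}\ \text{ over }\mathcal H_q .$$

**A counterexample with liars.** Let the assignment be a disjoint union of complete blocks with $r$ tasks and $\ell$ workers each. Let $\theta=\pm\sqrt q$ have mean $\mu>0$. Negating all labels and skills in a block leaves the law of the answers unchanged. The laws of $\theta$ and $-\theta$ are at total variation distance $\mu/\sqrt q$. Hence every estimator has error at least $\frac12(1-\ell\mu/\sqrt q)$.

This tends to $1/2$ as $\mu\to0$, however large $L$ is. On a random assignment, the guarantee of [KOS14] holds for every $\mu>0$. So the choice of graph does matter over $\mathcal G_q$.

### 2.5 Connections to belief propagation

The following intuition is not used in the proofs. A worker's score is roughly $v+N$, with $v$ proportional to her skill, and most workers have $v\approx0$. Relative to linear weights, a weight function $f$ therefore amplifies the signal of every honest crowd by at least
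$$\inf_{v>0}\ \frac{\mathbb Ef(v+N)}{v\,\sqrt{\mathbb Ef(N)^2}} .$$
This equals $1$ for $f(y)=y$ and $\sqrt2$ for $f(y)=y_+$. It equals $\sqrt e$ for $f(y)=e^y$, because $e^{v-1}\ge v$. Cauchy–Schwarz at $v=1$ shows that no function does better.

Up to a constant, $e^y$ is the likelihood ratio of $v=1$ against $v=0$. So our algorithm is essentially belief propagation for the hardest honest crowd. That crowd consists of spammers and a few mild experts whose scores exceed chance by one standard deviation.

## 3 Proof of main results

### 3.1 Proof of Theorem 2.1

Since $g$ is odd, we may assume that all labels are $+1$.

**Density evolution.** Given $\theta\sim F$, let $z,z_1,z_2,\dots$ be independent signs with mean $\theta$. Starting from $W_0=1$, define
$$x_k=\hat\ell^{-1/2}\sum_{a=1}^{\hat\ell}U_a,\quad X_k=\frac{g(x_k)}{\|g(x_k)\|_2},\quad y_k=\hat r^{-1/2}\sum_{a=1}^{\hat r}z_aX_{k,a},\quad W_k=\frac{f(y_k)}{\|f(y_k)\|_2}.$$
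Here the $U_a$ are independent copies of $U=zW_{k-1}$. The $X_{k,a}$ are independent copies of $X_k$, independent of $\theta$ and the signs. We show below that the norms are positive.

As $m\to\infty$, the empirical law of the bounded-depth neighborhoods, marked by their answers, converges in probability to its law on the regular tree. A message is determined by one of finitely many neighborhood types, and it is continuous in the earlier normalizers. By induction the normalizers converge to the norms above, and $x_i$ converges in law to $x_k$. The limiting error is thus at most $\mathbb P(x_k\le0)$.

Put $b_k=\mathbb Ex_k$ and $\rho_k=\mathbb EX_k$. These may be far smaller than the error in the central limit theorem, so we need approximations with small *relative* error.

Call a bounded random variable $U$ *favorable* if $\mathbb Eh(U)\ge0$ for all odd nondecreasing $h$. Equivalently, $U$ stochastically dominates $-U$. The property is preserved by independent sums, mixtures, odd nondecreasing maps, and multiplication by an independent sign of non-negative mean.

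Our variables $U=zW_k$ are favorable. For honest crowds, $\mathbb Eh(zW_k)=\mathbb E[\theta h(W_k)]\ge0$. For $f(y)=y$ it follows by induction from $\mu>0$, because the conditional law of $zy_k$ depends only on $|\theta|$. In both cases $\mathbb EU^2=1$ and $0\le\mathbb EU\le\sqrt q$.

For $b\ge0$ let $G_n(b)=\mathbb Eg(b+N)^n$ and $R=G_1/\sqrt{G_2}$. The next two lemmas are proved in Sections 3.2 and 3.3.

**Lemma 3.1.** *The function $R$ is increasing, $R(b)/b$ is strictly decreasing, and $G_2(b)\ge G_2(0)>0$. Moreover, for each $\delta>0$ there is $\zeta=\zeta(\kappa,\delta)>0$ with the following property. Let $U$ be favorable, with $\mathbb EU^2=1$, $\mathbb EU\le\zeta$ and $|U|\le\zeta\sqrt{\hat\ell}$. Then $x=\hat\ell^{-1/2}\sum_aU_a$ and $b=\mathbb Ex$ satisfy*
$$\mathbb Eg(x)\ge(1-\delta)G_1(b),\qquad |\mathbb Eg(x)^2-G_2(b)|\le\delta G_2(b),\qquad \mathbb P(x\le0)\le\Phi(-b)+\delta .$$

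**Lemma 3.2.** *Fix $C_0$ and $\delta\in(0,1)$, and let $K$ be large enough in terms of $\delta$. Eventually, for all $F\in\mathcal H_q$ and all $X$ with $|X|\le C_0$, $\mathbb EX^2=1$ and $\rho=\mathbb EX\ge0$, the score $y=\hat r^{-1/2}\sum_az_aX_a$ satisfies*
$$\mathbb E[\theta f(y)]\ge(1-\delta)e^{3/2}q\min\Big\{\sqrt{\hat r}\rho,\ \frac{\sqrt{\hat\ell}}{6K}\Big\},\qquad \frac1{100}\le\mathbb Ef(y)^2\le e^{2+3\delta}+\frac{6K^2}{\delta^2}\hat rq\rho^2 .$$

**Honest crowds.** We choose $\kappa$, then $\delta\le1/2$, then $\zeta$, and then $K\ge10/\zeta$. The hypotheses of the two lemmas propagate. Lemma 3.1 gives
$$|X_k|\le C_0:=\sqrt{2/G_2(0)},\qquad \rho_k\ge(1-2\delta)R(b_k),$$
and Lemma 3.2 gives $|W_k|\le10\sqrt{\hat\ell}/K\le\zeta\sqrt{\hat\ell}$. Since $b_{k+1}=\sqrt{\hat\ell}\,\mathbb E[\theta W_k]$, eventually we have, for all $k$,
$$b_{k+1}\ge\frac{(1-\delta)e^{3/2}\sqrt{\hat\ell\hat r}\,q\ \min\{\rho_k,\ \sqrt{\hat\ell/\hat r}/(6K)\}}{\big(e^{2+3\delta}+6K^2\delta^{-2}\hat rq\rho_k^2\big)^{1/2}}. \tag{1}$$

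Let $\beta=0$ and $\Lambda=e\lambda$. Then $\hat\ell/\hat r\to\infty$ and $\hat rq\to0$, so (1) gives
$$b_{k+1}\ge(1-O(\delta))\sqrt\Lambda\,R(b_k). \tag{2}$$
If $\Lambda\le1$, take $\kappa=1$. Part (a) then follows from $b_k\ge0$ and Lemma 3.1.

If $\Lambda>1$, take $\kappa=\sqrt{\Lambda s(\Lambda)}$. Then $G_1(\kappa)=G_2(\kappa)=\phi(\kappa^2)=s(\Lambda)$, so $\sqrt\Lambda R(\kappa)=\kappa$. Pick $\bar b\in(0,\kappa)$ with $\Phi(-\bar b)\le\mathcal E(\Lambda)+\epsilon/2$. Lemma 3.1 gives $\sqrt\Lambda R(\bar b)>\bar b$. For small $\delta\le\epsilon/2$, the monotonicity of $R$ and of $R(b)/b$ turns (2) into
$$b_{k+1}\ge(1+c)\min\{b_k,\bar b\}\quad\text{for some }c>0 .$$
Since $b_1=\sqrt{\hat\ell}\,\mu\ge q$, we have $b_k\ge\bar b$ after $O(\log(1/q))$ iterations. Lemma 3.1 now gives (a).

For any $\beta$, inequality (1) still implies (2) as long as $\rho_k$ is below a positive constant depending on $K,\delta,\beta,\lambda$. Above that constant, (1) bounds $b_{k+1}$ below by a constant $b^\circ>0$. Hence $b_k\ge\min\{\bar b,b^\circ\}$ after $O(\log(1/q))$ iterations. The randomized output has limiting error $\frac12(1-\mathbb Eg(x_k))\le\frac12(1-(1-\delta)G_1(b_k))$, which proves (b).

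**General crowds.** For $f(y)=y$ we have $\mathbb E[\theta y_k]=\sqrt{\hat r}q\rho_k$ and $\mathbb Ey_k^2=1+(\hat r-1)q\rho_k^2$. When $\beta=0$, eventually $|W_k|\le C_0\sqrt{\hat r}\le\zeta\sqrt{\hat\ell}$. So (2) holds with $\Lambda=\lambda$. The same argument, started from $b_1\ge\mu$, proves (c). ∎

### 3.2 Proof of Lemma 3.1

The derivative $G_1'=\kappa(1-G_2)$ is the convolution of $g'$ with the normal density. Both factors are even and strictly decreasing on $[0,\infty)$, so the same holds for $G_1'$. Hence $G_1$ is strictly concave and $G_2$ is increasing. As $G_1(0)=0$, the ratio $R(b)/b$ is strictly decreasing.

Also $G_2'=2\kappa(G_1-G_3)$. For independent copies $\Gamma,\Gamma'$ of $g(b+N)$,
$$\frac{G_2^{3/2}R'}{\kappa}=G_2-G_1^2+G_1G_3-G_2^2=\tfrac12\,\mathbb E\big[(\Gamma-\Gamma')^2(1+\Gamma\Gamma')\big]>0 .$$

For the approximations, let $\tilde U_a$ be $U_a$ times an independent fair sign, and put
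$$S_a=\hat\ell^{-1/2}\big(U_1+\dots+U_{a-1}+\tilde U_{a+1}+\dots+\tilde U_{\hat\ell}\big).$$
The hypotheses force $\hat\ell\ge\zeta^{-2}$. Each of $x$ and $S_a$ is a sum of independent terms bounded by $\zeta$, with total variance $1-O(\zeta^2)$. By the Berry–Esseen theorem, each is within Kolmogorov distance $O(\zeta)$ of its mean plus $N$.

The functions $g$, $g^2$ and $g'$ have bounded variation, so their expectations are approximated within $O_\kappa(\zeta)$. This proves the last two claims, and the first claim for $b\ge1$.

Now let $b\le1$. The function $h_a(w)=\frac12\mathbb E[g(S_a+w)-g(S_a-w)]$ is odd, and on $[-\zeta,\zeta]$ it satisfies
$$h_a'\ge\alpha_a:=G_1'(ab/\hat\ell)-O_\kappa(\zeta).$$
Thus $h_a(w)-\alpha_aw$ is odd and nondecreasing on the range of $U/\sqrt{\hat\ell}$. The fully symmetrized sum has $\mathbb Eg=0$. Replacing the $\tilde U_a$ by $U_a$ one at a time, and using that $U$ is favorable, we get
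$$\mathbb Eg(x)=\sum_a\mathbb Eh_a\big(U/\sqrt{\hat\ell}\big)\ge\frac b{\hat\ell}\sum_a\alpha_a\ge G_1(b)-O_\kappa(\zeta)\,b .$$
Concavity gives $G_1(b)\ge bG_1(1)$, which completes the proof. ∎

### 3.3 Proof of Lemma 3.2

Given $\theta$, the score $y$ has mean $v=\sqrt{\hat r}\theta\rho\ge0$ and variance $1-v^2/\hat r\le1$. Uniformly for $v\le10$, the variable $y-v$ converges in law to $N$, and it is sub-Gaussian by Hoeffding's inequality.

If $v\le10$ and $K$ is large, then eventually
$$\mathbb E[f(y)\mid\theta]\ge\mathbb E\min\{e^{v+N},K\}-o(1)\ge(1-\delta)e^{v+1/2}\ge(1-\delta)e^{3/2}v .$$
If $v>10$, Chebyshev's inequality gives $\mathbb P(y\ge v/2\mid\theta)\ge3/4$. For $K\ge12$ it follows that
$$\mathbb E[f(y)\mid\theta]\ge\tfrac34f(v/2)\ge e^{3/2}\min\{v,\ \sqrt{\hat\ell}/(6K)\}.$$
Multiplying by $\theta\in[0,1]$ and averaging proves the first bound.

Chebyshev's inequality also gives $\mathbb P(y\ge-2)\ge3/4$, so $\mathbb Ef(y)^2\ge\frac34e^{-4}>1/100$.

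If $v\le\delta$, then eventually $\mathbb E[f(y)^2\mid\theta]\le\mathbb E[e^{2y}\mid\theta]\le e^{2+3\delta}$. If $v>\delta$, then
$$\mathbb E[f(y)^2\mid\theta]\le2K^2(2+v^2)\le6K^2v^2/\delta^2.$$
Since $\mathbb Ev^2=\hat rq\rho^2$, the upper bound follows. ∎

### 3.4 Proof of Theorem 2.2

We may assume that $L\ge1$ and, after a change of signs, that all labels are $+1$. We work on the split graph, which has $m\le|E|/\ell$ tasks. Copies of a worker share a skill. However, the answers are still independent given the skills, and the workers of any one task still have independent skills.

Let $\bar Q$ and $\bar h_i(u)$ denote expectations given the skills, for fixed $u$. Put
$$d_i=\frac1{\ell q}\sum_{j\in\partial i}\theta_j^2,\qquad d_i'=\frac1{\ell q}\sum_{j\in J_i}\theta_j^2 .$$
The entries of $\bar Q$ are non-negative, and row $i$ sums to at most $2d_i$. An ordered pair of tasks *meets* a set $T$ if at least one of them lies in $T$.

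The next lemma, proved in Section 3.5, controls all sets of tasks at once with a single small slack.

**Lemma 3.3.** *For $\delta\in(0,1]$ there is a function $\Delta\ge0$ of the skills and answers, with $\mathbb E\Delta\le C_\delta me^{-c_\delta L}$, such that the following hold for all sets $T$ of tasks and all sign vectors $u,u'$.*

*(i) $\sum_{i\in T}d_i\le3|T|+\Delta$ and $\sum_{i\in T}d'_i\ge|T|/4-\Delta$.*

*(ii) If each of $u,u'$ is constant outside $T$, then $\big|\sum_{(i,i')\text{ meeting }T}(Q-\bar Q)_{ii'}u_iu'_{i'}\big|\le\delta|T|+\Delta$.*

*(iii) $\sum_{i\in T}(\bar h_i(u)-h_i(u))\le\delta\big(|T|+|\{i:u_i=-1\}|\big)+\Delta$.*

Take $\delta=\eta^2$, and fix the skills and answers. By (i), the pairs meeting $T$ have total $\bar Q$-weight at most $12|T|+4\Delta$.

Consider one round. At its start, let $B=\{i:\tau_i\ne1\}$ and $D=\{i:\tau_i=-1\}$. Let $B'$ and $D'$ be the corresponding sets at its end.

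**The semidefinite step.** Grothendieck's inequality says that the maximum of a real bilinear form over unit vectors is at most twice its maximum over signs. Merge the tasks outside $B$ into one index and apply this to (ii). Every feasible $v$ then satisfies
$$\Big|\sum_{(i,i')\text{ meeting }B}(Q-\bar Q)_{ii'}\langle v_i,v_{i'}\rangle\Big|\le2(\delta|B|+\Delta).$$
The remaining pairs contribute the same amount for all feasible $v$.

Let $\mathrm{loss}(v)=\sum\bar Q_{ii'}(1-\langle v_i,v_{i'}\rangle)$. Setting all undecided vectors to $v_0$ is feasible and has loss at most $2(12|D|+4\Delta)$. Comparing with this point, the computed solution satisfies
$$\mathrm{loss}(v)\le24|D|+5\delta|B|+12\Delta .$$

**Rounding.** We have $u_i=1$ outside $B$. Two vectors with inner product $x$ receive different signs with probability
$$\frac{\arccos x}\pi\le\sqrt{\frac{1-x}2}\le\eta+\frac{1-x}{8\eta}.$$
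Let $\mathrm{cut}(u)=\sum\bar Q_{ii'}\mathbb 1\{u_i\ne u_{i'}\}$, and let $\mathbb E'$ average over the rounding. Summing over the pairs that meet $B$ gives
$$\mathbb E'\mathrm{cut}(u)\le13\eta|B|+\frac3\eta|D|+\frac2\eta\Delta. \tag{3}$$

**Voting.** A small cut does not make $u$ close to the truth, because $u$ may have the wrong sign on whole regions of the graph. Honesty makes this harmless. The orientation ensures that $i\notin I_j$ when $j\in J_i$. Since $\theta_j\ge0$, independence and Jensen's inequality give
$$\bar h_i(u)\ge\frac1{\ell rq}\sum_{j\in J_i}\theta_j^2\Big|\sum_{i'\in I_j}u_{i'}\Big|\ge0. \tag{4}$$

Let $n_j$ be the number of minority signs of $u$ on $\partial j$. Then $|\sum_{I_j}u_{i'}|\ge r/3-2n_j$, and
$$\mathrm{cut}(u)=\frac1{\ell rq}\sum_j2\theta_j^2n_j(|\partial j|-n_j)\ge\frac1{\ell rq}\sum_j\theta_j^2n_j|\partial j| .$$
Together with (i), this shows that for every $T$,
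$$\sum_{i\in T}\bar h_i(u)\ge\frac{|T|}{12}-\Delta-2\,\mathrm{cut}(u). \tag{5}$$

We have $h_i(u)<1/24$ on $B'$, and $h_i(u)\le-1/24$ on $D'$. Apply (iii) and (5) with $T=B'$, and apply (iii) and (4) with $T=D'$. Since $1/24-\delta\ge1/25$,
$$|B'|\le25\big(2\,\mathrm{cut}(u)+\delta|B|+2\Delta\big),\qquad |D'|\le25\big(\delta|B|+\Delta\big). \tag{6}$$

**Contraction.** Let $V=|B|+300|D|/\eta$, and define $V'$ likewise. By (3) and (6), for a universal $C'$,
$$\mathbb E'V'\le8175\,\eta|B|+\frac{150}\eta|D|+C'\Delta\le\frac V2+C'\Delta .$$
Initially $V=m$. After $\lceil L\rceil$ rounds, $\mathbb EV\le2^{-L}m+2C'\,\mathbb E\Delta$. The number of mistakes is at most $|B|\le V$, which proves the bound.

The algorithm solves at most $\ell$ semidefinite programs to fixed accuracy, so it runs in polynomial time. ∎

### 3.5 Proof of Lemma 3.3

A *test* is an instance of (ii) or (iii) with $T\ne\emptyset$. Its *size* $n$ is the coefficient of $\delta$ on the right side. Its *value* $Y$ is the left side without the absolute value, which loses nothing because (ii) allows $u\mapsto-u$. There are at most $4^{n+1}\binom mn+\binom{2m}n\le17^n\binom{2m}n$ tests of size $n$.

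Condition on the skills, fix a test, and put $k_j=|T\cap\partial j|\le2r$. Then $\ell rqY=\sum_jY_j$, where the $Y_j$ are independent and centered. We claim that, with universal constants,
$$\log\mathbb Ee^{\nu Y_j}\le C\nu^2k_j(r+r^2\theta_j^2)\qquad\text{for }|\nu|\le c/r. \tag{7}$$
By Hölder's inequality, it suffices to split $Y_j$ into at most three parts and check (7) for each.

*Tests of type (ii).* Expand in the variables $\xi_i=A_{ij}-\theta_j$. The quadratic part has zero diagonal, operator norm at most $2r$, and squared Frobenius norm at most $4rk_j$. We use the Hanson–Wright bound [RV13, proof of Theorem 1.1]: for independent centered variables bounded by $2$ and a matrix $P$ with zero diagonal,
$$\log\mathbb Ee^{\nu\xi^TP\xi}\le C\nu^2\|P\|_F^2\qquad\text{for }|\nu|\le c/\|P\|_{\rm op}.$$
In the linear part, the coefficient of $\xi_i$ has absolute value at most $4r\theta_j$ for $i\in T$, and at most $2k_j\theta_j$ otherwise. The squares sum to at most $32r^2\theta_j^2k_j$, so Hoeffding's lemma applies.

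*Tests of type (iii).* Here $-Y_j=aw-\mathbb Ea\,\mathbb Ew$, where $a=\sum_{i\in T:\,j\in J_i}A_{ij}$ and $w=|\sum_{i\in I_j}A_{ij}u_i|$ are independent. By bounded differences, their centered versions $\tilde a,\tilde w$ are sub-Gaussian with variance proxies $k_j$ and $2r$.

We have $|\mathbb Ea|\le\theta_jk_j$ and $(\mathbb Ew)^2\le4r^2\theta_j^2+2r$. This gives (7) for the parts $\tilde a\,\mathbb Ew$ and $\tilde w\,\mathbb Ea$. For the remaining part and $|\nu|\le1/(4r)$,
$$\mathbb Ee^{\nu\tilde a\tilde w}\le\mathbb Ee^{\nu^2k_j\tilde w^2/2}\le(1-2\nu^2k_jr)^{-1/2}\le e^{2\nu^2k_jr}.$$
This proves (7).

Now $\sum_jk_j\le2\ell|T|$ and $\sum_jk_j\theta_j^2=\ell q\sum_{i\in T}d_i$. Summing (7) with $\nu=\alpha/(\ell rq)$ gives
$$\log\mathbb Ee^{\alpha Y}\le\frac{C_1\alpha^2}L\sum_{i\in T}(1+d_i)\qquad\text{for }0\le\alpha\le c_1L .$$
Take $\alpha=\min\{c_1,\delta/(8C_1)\}L$. Let $\Delta_0$ be the positive part of the maximum, over all tests, of
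$$Y-\frac\delta8\sum_{i\in T}(1+d_i)-\frac{\delta n}2 .$$
Then
$$\mathbb Ee^{\alpha\Delta_0}\le\sum_{n\ge0}17^n\binom{2m}ne^{-\alpha\delta n/2}=\big(1+17e^{-\alpha\delta/2}\big)^{2m}.$$
Jensen's inequality gives $\mathbb E\Delta_0\le34\,me^{-\alpha\delta/2}/\alpha$.

Finally, put
$$\Delta=\Delta_0+\sum_i(d_i-3)_++\sum_i(1/4-d_i')_+ .$$
Statements (i)–(iii) hold by construction. The variables $\ell qd_i$ and $\ell qd_i'$ are sums of independent terms in $[0,1]$, with means at most $2\ell q$ and at least $\ell q/3$ respectively. By Chernoff's bounds, each added term has expectation at most $Ce^{-c\ell q}$. ∎

### 3.6 Proof of the lower bounds in Theorems 2.3 and 2.4

**One step of inference.** Consider a task $i$ whose workers each answer at most $\hat r$ other tasks. Suppose that each of these other tasks comes with its own independent side information, which gives its label a posterior mean $M$ with $\mathbb EM^2\le s$.

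Let $\hat\theta_j$ be the posterior mean of $\theta_j$ given the side information and the worker's other answers. The posterior mean of $t_i$ is $\tanh H$, where $H=\sum_j\operatorname{artanh}(A_{ij}\hat\theta_j)$. Given $t_i=1$, the terms are independent and $\mathbb E[A_{ij}\mid\hat\theta_j]=\hat\theta_j$.

Put $\gamma=\sum_j\mathbb E\hat\theta_j^2$. If $|\theta|\le a$ and $a\to0$, then the mean and variance of $H$ are both $\gamma(1+O(a^2))$. By Lindeberg's theorem, uniformly for bounded $\gamma$,
$$\mathbb E\tanh^2H=\phi(\gamma)+o(1),\qquad \text{Bayes error}=\tfrac12\mathbb E(1-|\tanh H|)=\Phi(-\sqrt\gamma)+o(1). \tag{8}$$

**A hard honest crowd.** For $\sigma\in(0,1]$, let $F_\sigma$ give skill $a=(\hat r\sigma)^{-1/2}$ with probability $\pi=\hat rq\sigma$, and skill $0$ otherwise. It lies in $\mathcal H_q$ when $a\le1$ and $\pi<1$.

The likelihood ratio of skill $a$ against skill $0$ is $Z=\prod_{i'}(1+aA_{i'j}M_{i'})$. Writing $\mathbb E_0$ for expectation under skill $0$, we have
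$$\mathbb E\hat\theta_j^2=\mathbb E_0\frac{\pi^2a^2Z^2}{1-\pi+\pi Z}\le\frac{\pi^2a^2(1+a^2s)^{\hat r}}{1-\pi}\le\frac{\hat rq^2\,\sigma e^{s/\sigma}}{1-\pi}. \tag{9}$$

**A hard general crowd.** Let $\theta=\sqrt q\,\omega$, where $\omega$ is a sign with mean $\sqrt q$. We use the subadditivity familiar from broadcasting on trees [EKPS00].

Reveal the side information, and then the worker's answers one at a time. Suppose that the current posterior mean of $\omega$ is $h$, and that the next answer has mean $\omega w$ with $w=\sqrt qM$. The increment of the posterior mean has variance $w^2(1-h^2)^2/(1-w^2h^2)\le w^2$. Therefore
$$\mathbb E\hat\theta_j^2\le q^2(1+\hat rs). \tag{10}$$

**Proof of Theorem 2.3.** With probability tending to one, the ball of radius $2k$ around a task is a tree. Let $s_n$ be the mean square of the posterior mean of a task at height $n$, given the data below it.

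A local estimator has no information at the leaves, so $s_0=0$. For a general estimator we reveal the labels of the leaves, so $s_0=1$. The answers outside the ball are then irrelevant.

By (8)–(10), we have $s_{n+1}\le\Psi(s_n)+o(1)$ uniformly in $n$, where
$$\Psi(s)=\phi\Big(\frac{\lambda\sigma e^{s/\sigma}}{1-\beta\sigma}\Big)\ \text{ for }F_\sigma,\qquad \Psi(s)=\phi(\lambda s)\ \text{ for the general crowd}.$$
Both maps are continuous and increasing. Eventually, two things therefore hold:

- If $\Psi(\sigma)<\sigma$ and $s_0=0$, then $s_n\le\sigma$ for all $n$.
- If $\Psi(s)<s$ on $[\sigma,1]$ and $s_0=1$, then $s_n\le\sigma$ after a bounded number of steps.

For (c), take $\sigma$ slightly above $s(\lambda)$. The second case applies, and (8) at the root gives error at least $\Phi(-\sqrt{\lambda\sigma})-o(1)$.

For (b), take $\sigma$ small, with $e\lambda<1-\beta\sigma$. Since $\phi(\gamma)\le\gamma$, the first case applies. The error is at least $\Phi(-\sqrt\sigma)-o(1)$.

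For (a), let $\Lambda=e\lambda$ and take $\sigma$ slightly above $s(\Lambda)$. Then $\Psi(\sigma)=\phi(\Lambda\sigma)<\sigma$, so local estimators have error at least $\Phi(-\sqrt{\Lambda\sigma})-o(1)$.

It remains to put the case $\lambda\ge3$, where $\Lambda>8$, into the second case above. Comparison with the best linear estimator gives $\phi(\gamma)\ge\gamma/(1+\gamma)$, so $\sigma\ge1-1/\Lambda$. Also
$$1-\phi(\gamma)\le\mathbb E\operatorname{sech}(\gamma+\sqrt\gamma N)=e^{-\gamma/2},$$
so concavity gives $\phi'(\gamma)\le e^{-(\gamma-1)/2}$ for $\gamma\ge1$. On $[\sigma,1]$ it follows that
$$\Psi'\le\phi'(\Lambda\sigma)\,\Lambda e^{1/\sigma-1}\le\Lambda\exp\Big(\frac1{\Lambda-1}-\frac{\Lambda-2}2\Big)<1 .$$
Hence $\Psi(s)<s$ on $[\sigma,1]$, as required. ∎

**Proof of Theorem 2.4.** To estimate task $i$, reveal all the other labels. Each $\hat\theta_j$ then depends only on which of worker $j$'s other answers are correct. So the one-step computation holds on any graph, with $s=1$.

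For (a), use $F_1$ with $\Lambda=e\lambda$, or the general crowd with $\Lambda=\lambda$. By (8)–(10), a task of degree $d$ has error at least $\Phi(-\sqrt{\Lambda d/\ell})-o(1)$. This is uniform in $d$, because the first term vanishes as $d/\ell\to\infty$. The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing, so averaging over the tasks proves (a).

For (b), use $F_1$ if $rq\le1/2$, and any honest crowd otherwise. By (9) and the trivial bound $\mathbb E\hat\theta_j^2\le q\le1/2$, we have $\mathbb E\hat\theta_j^2\le6L/\ell$ in both cases.

The quantity $\mathbb E\operatorname{sech}H$ is the Bhattacharyya coefficient between the two values of $t_i$, so it factors over the workers. The error of a task of degree $d$ is therefore at least
$$\tfrac14\mathbb E\operatorname{sech}^2H\ge\tfrac14\prod_j\Big(\mathbb E\sqrt{1-\hat\theta_j^2}\Big)^2\ge\tfrac14\prod_j\big(1-\mathbb E\hat\theta_j^2\big)^2\ge\tfrac14e^{-24Ld/\ell}.$$
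Jensen's inequality completes the proof. ∎

## 4 Conclusion

The threshold $\lambda=1$ and the need for a well-designed graph are both costs of allowing workers to lie. The following questions remain open.

*1. Non-local inference.* For $\lambda<3$ we prove that $\mathcal E(e\lambda)$ is optimal only among local estimators. For general estimators our lower bound in that range is $\Phi(-\sqrt{e\lambda})$. We do not claim that $1/e$ is an information-theoretic threshold.

*2. Longer batches.* When $rq\to\beta>0$ we locate the threshold, but we do not determine the error curve above it.

*3. Constants on arbitrary assignments.* The constants in Theorem 2.2 are universal but far too large for practice. We do not know whether every regular assignment achieves $\mathcal E(e\lambda)$, or whether a near-linear-time algorithm can replace the semidefinite programs.
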